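\documentclass{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How much can the design change $l_1$ penalized interpolation?\\ A noise floor and a guaranteed range of perfect generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolating $m$ measurements with the $p$ coefficients of least $l_1$ norm can generalize well. Mitra (2019) computed the generalization error of this procedure as a function of the overparametrization $\mu=p/m$. For sparse signals he found a long range of $\mu$ on which the error is small, and zero if there is no noise. His curves assume independent Gaussian features. We bound how far other features can move them.

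First, take Gaussian noise of variance $\sigma^2$, any signal, and any design of rank $m$ whose columns have norm at most $\sqrt m$. The total variance of the interpolator, with ties broken lexicographically, is at least an explicit function of $\mu$ that is asymptotic to $\sigma^2/\log\mu$. For uncorrelated features of unit variance this is a lower bound on the excess risk, and Gaussian designs attain it asymptotically.

Second, take no noise, independent Gaussian generative features, and effect-free extra features of the same scale that are independent of the generative ones. If the extra features are jointly Gaussian, no correlation among them shortens the range of perfect generalization. If they are arbitrary, the range shrinks by a factor of at most $e$. Orthogonal extra features can shrink it by more than $2.12$. The bound $e$ also holds when the extra features have a different scale, and in that generality it cannot be replaced by $2.59$.
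\end{abstract}

\section{Introduction}

Risk curves for interpolating estimators are usually computed for a design with independent Gaussian entries. The Misparametrized Sparse Regression (MiSpaR) model of Mitra \cite{mitra} is a clear example. There, $n$ features generate $m$ measurements, and the fitting model is enlarged to $p$ features by appending columns that have no effect on the response. Without noise, $l_1$ penalized interpolation has zero generalization error (GE) from $p=n$ up to a critical overparametrization $\mu_c$, provided $m$ is large enough. The value of $\mu_c$ is set by the Donoho--Tanner transition \cite{dt}, and it is exponentially large in the number of measurements per nonzero parameter.

The noisy Gaussian case is now well understood. Lower bounds on the excess risk were obtained for Gaussian or sub-Gaussian designs in \cite{mvss,jll,cl}, and exact proportional asymptotics in \cite{lw}. Wang, Donhauser and Yang \cite{wdy} showed that the excess risk is asymptotic to $\sigma^2/\log\mu$ for sparse signals, and Kur and Pathak \cite{kp} found the next term. Both sharp results use the Gaussian law of the design. Correlated Gaussian designs have been treated through equations that depend on the covariance \cite{cmw,huang}.

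The features that an experimenter adds out of caution may be discrete, strongly correlated or deterministic. Because MiSpaR separates them from the generative features, it raises two questions. Can a good choice of features reduce the cost of interpolating noise? Can a bad choice of extra features destroy the range of perfect generalization? The classical dual certificate \cite{fuchs,wain} handles arbitrary extra columns, but it needs $m\gtrsim 2k\log p$ for $k$ nonzero parameters. It therefore says nothing in MiSpaR, where $k$ is proportional to $m$. We answer both questions from one observation: along the direction of its own column, each fitted coefficient is exactly a soft threshold of the data.

\subsection{Summary of Results}
\begin{enumerate}
\item For Gaussian noise, every design of rank $m$ and every signal, the $l_1$ interpolator with lexicographic tie-breaking satisfies an explicit variance lower bound at every finite size (Theorem~\ref{floor}). For uncorrelated unit-variance features and columns of norm at most $\sqrt m$, the excess risk is at least
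\[
\sigma^2\Big(\frac1{\log\mu}+\frac{\log\log\mu}{2\log^2\mu}+O(\log^{-2}\mu)\Big).
\]
Both terms agree with the Gaussian value in \cite{kp}.

\item Let $\sigma=0$, and let the extra features be independent of the Gaussian generative features. If they are jointly Gaussian with variances at most one, the range of perfect generalization is at least as long as in \cite{mitra}. If they are arbitrary, with column norms at most $\sqrt m$, it is at least $1/e$ times as long (Theorem~\ref{window}). The same comparison holds at every scale of the extra features.

\item The constant $e$ is nearly optimal. Orthogonal extra features show that it cannot be replaced by $2.12$ at equal scales, or by $2.59$ when all scales are allowed (Theorem~\ref{orth}). We do not determine the best constant.

\item Independence from the generative features is needed. For $m<n$, an arbitrarily small proportion of correlated Gaussian extra features can keep GE bounded away from zero (Theorem~\ref{dep}).
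\end{enumerate}

\section{Model: MiSpaR with General Features}

We use the parameters of \cite{mitra}: undersampling $\alpha=m/n$, sparsity $\rho\in(0,1]$ and overparametrization $\mu=p/m$. We move a factor $n^{-1/2}$ from the design to the parameters, which does not change GE. Unmarked norms are Euclidean.

\subsection{Generative Model}
The measurements are
\[
y=G\beta+\sigma\xi,\qquad \xi\sim N(0,I_m),\qquad \beta_j\sim(1-\rho)\delta_0+\rho N(0,1/n).
\]
The $m\times n$ matrix $G$ has $N(0,1)$ entries, and all these variables are independent. Theorem~\ref{floor} uses only the law of $\xi$. Theorem~\ref{window} holds for every fixed $\beta$.

\subsection{Inference Model}
The fitting design is $X=[G,B]$, where $B$ holds $d=p-n$ extra columns. We pad $\beta$ with $d$ zeros. The $l_1$ penalized interpolator is
\[
\hat\beta\in\operatorname{argmin}\{\|b\|_1: Xb=y\}.
\]
If there are several minimizers, we choose among them by minimizing $|b_1|$, then $|b_2|$, and so on. For a new feature vector $x$,
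\[
GE_1=\frac{\sigma^2+\E\ip{x}{\hat\beta-\beta}^2}{\sigma^2+\rho},
\]
where the expectation is over $x$ and $\xi$, with $X$ and $\beta$ fixed. For $\sigma=0$ we say that \emph{recovery holds} if $\beta$ is the unique minimizer. In that case $GE_1=0$ whatever the law of $x$.

\section{Risk Bounds}

Let $Z\sim N(0,1)$ have density $\varphi$, and put
\begin{gather*}
Q(t)=\PP(Z>t),\qquad \psi(t)=\E(Z-t)_+,\qquad h(t)=\psi(t)/Q(t),\\
A(\tau)=\E(|Z|-\tau)_+^2=2Q(\tau)-2\tau\psi(\tau),\qquad F(\tau,\rho)=\rho(1+\tau^2)+(1-\rho)A(\tau).
\end{gather*}
The last two functions are $A$ and $F_2$ of \cite{mitra}. We have $\psi'=-Q$ and $A'=-4\psi$. The ratios
\[
\frac{Q(t)}{\varphi(t)}=\int_0^\infty e^{-ts-s^2/2}\,ds,\qquad \frac{\psi(t)}{\varphi(t)}=\int_0^\infty se^{-ts-s^2/2}\,ds
\]
decrease in $t$. It follows that
\begin{equation}\label{convex}
\psi(t)\ \ (t\in\R)\quad\text{and}\quad A(t)\ \ (t\ge0)\quad\text{are convex functions of }Q(t).
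\end{equation}
We set $Q=\psi=A=0$ at $t=\infty$.

\subsection{Noise Floor: Formulae}

For $\mu\ge1$ define $\tau_\mu\ge0$ by $2Q(\tau_\mu)=1/\mu$.

\begin{theorem}\label{floor}
Let $X$ be any fixed $m\times p$ matrix of rank $m$, with columns $X_j$. Let $y=f+\sigma\xi$, where $f\in\R^m$ is arbitrary, $\sigma>0$ and $\xi\sim N(0,I_m)$. With the tie-breaking rule of Section 2.2,
\begin{equation}\label{var}
\sum_{j=1}^p\|X_j\|^2\,\Var(\hat\beta_j)\ \ge\ \sigma^2p\,A(\tau_\mu).
\end{equation}
In particular, if $\E xx^\top=I$ and $\max_j\|X_j\|\le\omega\sqrt m$, then
\[
GE_1\ \ge\ \frac{\sigma^2}{\sigma^2+\rho}\Big(1+\frac{\mu A(\tau_\mu)}{\omega^2}\Big).
\]
\end{theorem}

Since $f$ is arbitrary, \eqref{var} also covers the underspecified case. Rescaling the columns shows that it holds for every weighted $l_1$ penalty with positive weights chosen independently of the noise. Uncorrelated features with values $\pm1$ have $\omega=1$. At $\mu=10$, for example, their excess risk is at least $0.31\sigma^2$.

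\medskip\noindent\textbf{Case 1: $\mu=1$.} Here $A(\tau_1)=1$, and a design with orthogonal columns gives equality in \eqref{var}.

\medskip\noindent\textbf{Case 2: $\mu\to\infty$.} The Gaussian tail expansion gives $\mu A(\tau_\mu)=2\tau_\mu^{-2}+O(\tau_\mu^{-4})$ and $\tau_\mu^2=2\log\mu-\log\log\mu+O(1)$. Hence
\[
\mu A(\tau_\mu)=\frac1{\log\mu}+\frac{\log\log\mu}{2\log^2\mu}+O(\log^{-2}\mu).
\]
The leading constant is optimal. Take a Gaussian design with $p=m^2$ and $f=0$, so that all column norms are $(1+o(1))\sqrt m$ with high probability. By \cite[Theorem 1]{wdy}, $\|\hat\beta\|^2=(1+o(1))\sigma^2/\log\mu$ outside an event of superpolynomially small probability. The bound $\|\hat\beta\|\le\sqrt p\,\|y\|/s_{\min}(X)$ shows that this event is negligible in expectation.

\subsection{Noise Floor: Derivation}

The first lemma is used for all our bounds.\footnote{For interpolation it says that the cones of a triangulation at one vertex, extended along that vertex, do not overlap. The same geometric fact underlies the covering bound of Coxeter, Few and Rogers \cite{cfr}.} Let $U$ be a matrix with columns $u_1,\dots,u_d$, and let $\tau>0$. Consider
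\begin{equation}\label{prog}
\min_c\ \tau\|c\|_1+L(y-Uc).
\end{equation}
Here $L(r)$ is $\|r\|^2/2$, or $\sqrt m\,\|r\|$, or the function equal to $0$ at $r=0$ and $+\infty$ elsewhere. In the last case $U$ is assumed to have full row rank. Let $c(y)$ be the minimizer chosen by the tie-breaking rule.

\begin{lemma}\label{soft}
The vector $c(y)$ is uniquely defined, and the columns on its support are linearly independent. For each $j$ and $y_0$ there are $t^\pm\in(-\infty,\infty]$ with $t^++t^-\ge0$ such that
\[
c_j(y_0+su_j)=(s-t^+)_+-(-s-t^-)_+\qquad\text{for all }s\in\R .
\]
\end{lemma}

\begin{proof}
We are minimizing, in lexicographic order, the vector of convex functions
\[
J_y(c)=\big(\tau\|c\|_1+L(y-Uc),\,|c_1|,\dots,|c_d|\big).
\]
A minimizer exists by compactness. Two distinct minimizers would have the same absolute values and differ in a sign, so their midpoint would be better. Suppose that a nonzero $v\in\ker U$ were supported on the support of $c(y)$. Then $J_y(c(y)+sv)$ would be affine in $s$ near $0$, and one direction would be no worse. This contradicts uniqueness.

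A local lexicographic minimizer is global. Indeed, if $c'$ is better than $c$, convexity makes every point of the segment $(c,c']$ better than $c$.

Let $c=c(y)$ have $c_j>0$, and let $s>-c_j$. For small $v$, the vectors $J_{y+su_j}(c+se_j+v)$ and $J_y(c+v)$ differ by a constant. So $c+se_j$ is a local minimizer for $y+su_j$, and
\[
c(y+su_j)=c+se_j .
\]
Thus if $c_j(y_0+s_0u_j)>0$, then $c_j(y_0+su_j)=s-t^+$ for all $s>t^+:=s_0-c_j(y_0+s_0u_j)$. Comparing at large $s$ shows that $t^+$ does not depend on $s_0$. Hence the positive part of $c_j$ along the line is $(s-t^+)_+$, with $t^+=\infty$ if there is no such $s_0$. The negative part is treated in the same way. The two parts cannot both be positive, so $t^++t^-\ge0$.
\end{proof}

The map $c(\cdot)$ is semialgebraic and has at most quadratic growth, so the expectations below exist.

\begin{lemma}\label{slide}
Let $I=[a,b]$ be an interval, possibly unbounded, with $\PP(Z\notin I)=2Q(\tau)$. Then
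\[
\Var\big((Z-b)_+-(a-Z)_+\big)\ge A(\tau).
\]
\end{lemma}

\begin{proof}
Let $(Z,Z_s)$ be a standard Gaussian pair with correlation $s$. The Gaussian covariance identity $\Var \eta(Z)=\int_0^1\E\,\eta'(Z)\eta'(Z_s)\,ds$ shows that the variance equals
\[
2\PP(Z\notin I)-1+\int_0^1\PP(Z\in I,\ Z_s\in I)\,ds .
\]
By symmetry and continuity we may assume $I=[z-w,z+w]$ with $z\ge0$. Slide $I$ to the right at constant mass, with $\varphi(a)\dot a=\varphi(b)\dot b=1$. The integrand changes at the rate
\[
2\PP(Z_s\in I\mid Z=b)-2\PP(Z_s\in I\mid Z=a).
\]
The two conditional laws are Gaussian with the same variance and with means $sb$ and $sa$. The first mean is at least as close to the centre of $I$, because
\[
|sb-z|=|sw-(1-s)z|\le sw+(1-s)z=|sa-z| .
\]
So the rate is nonnegative. The variance is therefore least for $I=[-\tau,\tau]$, where it equals $A(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{floor}]
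Define $\mathcal A$ on $[0,1]$ by $\mathcal A(2Q(\tau))=A(\tau)$. For a nonzero column $X_j$, condition on the component of $\xi$ orthogonal to $X_j$. Let $q_j$ be the conditional probability that $\hat\beta_j\ne0$. For a zero column, $\hat\beta_j=0$ and we put $q_j=0$.

By Lemma~\ref{soft}, $\|X_j\|\hat\beta_j/\sigma$ is conditionally of the form in Lemma~\ref{slide}, with $Z=\ip{\xi}{X_j}/\|X_j\|$. A variance is at least the mean of the conditional variance, so
\[
\|X_j\|^2\Var(\hat\beta_j)\ge\sigma^2\,\E\mathcal A(q_j).
\]
Almost surely $y$ lies in no span of fewer than $m$ columns. Hence $\hat\beta$ has exactly $m$ nonzero entries, and $\sum_j\E q_j=m$. By \eqref{convex} and Jensen's inequality, $\sum_j\E\mathcal A(q_j)\ge p\,\mathcal A(m/p)$. This proves \eqref{var}. The bound on $GE_1$ follows from $\E\|\hat\beta-\beta\|^2\ge\sum_j\Var(\hat\beta_j)$.
\end{proof}

\subsection{Perfect Generalization: Formulae}

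From now on $\sigma=0$. The parameter $\omega>0$ is the scale of the extra features. The model of \cite{mitra} has $\omega=1$.

\subsubsection{Guaranteed range}

\begin{theorem}\label{window}
Let $\beta\in\R^n$ be fixed, with $k$ nonzero entries, and let $B$ be independent of $G$. Assume one of the following.
\begin{enumerate}
\item[(a)] The rows of $B$ are independent $N(0,\Sigma)$ vectors, with $\Sigma_{jj}\le\omega^2$ for all $j$. Put $C=1$.
\item[(b)] Every column of $B$ has norm at most $\omega\sqrt m$. Put $C=e$.
\end{enumerate}
For any $\tau>0$ let
\[
\Delta=nF(\tau,k/n)+C\,d\,A(\tau/\omega).
\]
If $m>\Delta+2\sqrt m$, then recovery holds with probability at least
\[
1-4\exp\Big(-\frac{(m-\Delta-2\sqrt m)^2}{32m}\Big).
\]
\end{theorem}

Now let $m,n,p\to\infty$ with $\alpha,\rho,\mu$ fixed and $\alpha>\alpha_c(\rho):=\inf_\tau F(\tau,\rho)$. Put
\[
\ell=\ell(\alpha,\rho,\omega)=\sup_{\tau>0}\frac{1-F(\tau,\rho)/\alpha}{A(\tau/\omega)} .
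\]
Since $d/m=\mu-1/\alpha$, Theorem~\ref{window} gives $GE_1=0$ with probability tending to one whenever
\begin{equation}\label{range}
\frac1\alpha\le\mu<\frac1\alpha+\frac{\ell}{C}.
\end{equation}
The critical value in \cite{mitra} solves $1/\mu_c=\alpha_c(\rho/(\mu_c\alpha))$. The identity
\[
\mu F\big(\tau,\rho/(\mu\alpha)\big)=F(\tau,\rho)/\alpha+(\mu-1/\alpha)A(\tau)
\]
shows that $\ell(\alpha,\rho,1)=\mu_c-1/\alpha$. For $\omega=1$ we therefore have two conclusions.

\medskip\noindent\textbf{Case 1: Gaussian extra features.} Recovery holds on the whole range $1/\alpha\le\mu<\mu_c$, for every correlation matrix. Independent features fail beyond $\mu_c$ \cite{dt,almt}, so they are exactly the worst case.

\medskip\noindent\textbf{Case 2: arbitrary extra features.} At least a fraction $1/e$ of that range survives. In particular, the formula $\mu_c\sim\sqrt{\pi\alpha/(2\rho)}\,e^{\alpha/(2\rho)}$ of \cite{mitra} for small $\rho/\alpha$ describes the worst case to within a factor $e$.

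\subsubsection{Limits of the guarantee}

\begin{theorem}\label{orth}
Let $\rho=1$ and $B=\omega\sqrt m\,O$, where $O$ is a fixed $m\times m$ orthogonal matrix. Suppose that $m/n\to\alpha$ and that, for some $t\ge0$,
\begin{equation}\label{fail}
\frac1\alpha>\frac{4\psi(t)^2}{\omega^2}+\E\min(Z^2,t^2).
\end{equation}
Then $\beta$ is not a minimizer, with probability tending to one.
\end{theorem}

Here $\mu-1/\alpha=1$. So at any parameters satisfying \eqref{fail}, a constant $C$ that is valid in \eqref{range} must be at least $\ell$.

\medskip\noindent\textbf{Case 1: $\omega=1$.} Take $1/\alpha=0.34$. At $t=0.4$ the right side of \eqref{fail} is less than $0.3390$. The choice $\tau=1$ gives $\ell\ge0.32/A(1)>2.12$, since $A(1)<0.1507$.

\medskip\noindent\textbf{Case 2: $\omega$ large.} Take $\omega^2/\alpha=0.6367>2/\pi$, so that \eqref{fail} holds at $t=0$. The choice $\tau=0.87\omega$ gives $\ell\ge(0.518-1/\alpha)/A(0.87)$. Since $A(0.87)<0.1998$, we get $\ell>2.59$ for large $\omega$.

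\medskip
Thus the constant in Theorem~\ref{window}(b) is within five percent of the best possible. The next example shows that independence of $B$ and $G$ cannot be dropped, even for Gaussian features chosen without knowledge of $\beta$.

\begin{theorem}\label{dep}
Fix $\alpha<1$, $\rho>0$ and $0<\delta<1/2$. Let $d=\lfloor\delta m\rfloor$ and
\[
B_j=\sqrt{(1-\epsilon^2)/2}\;(G_{2j-1}+G_{2j})+\epsilon z_j\qquad(j\le d),
\]
where the $z_j\sim N(0,I_m)$ are independent of each other and of $(G,\beta)$. Let the test features have the law of a row of $X$. For every sufficiently small fixed $\epsilon>0$ there is $c>0$ such that $GE_1\ge c$ with probability tending to one.
\end{theorem}

\subsection{Perfect Generalization: Derivation}

We use Gaussian concentration and two forms of Gordon's comparison theorem. Below, $g$ and $z$ are independent standard Gaussian vectors of the appropriate dimensions.

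\medskip\noindent\emph{Escape theorem} \cite{gordon,crpw}. Let $\mathcal D$ be a closed cone, and let $\mathcal S$ be a subset of its polar with $\E\dist^2(g,\mathcal S)\le\Delta<m-1$. The kernel of a standard Gaussian matrix with $m$ rows meets $\mathcal D$ only at $0$, with probability at least $1-\exp(-(\sqrt{m-1}-\sqrt\Delta)^2/2)$.

\medskip\noindent\emph{Min-max theorem} \cite{gordon,toh}. For compact sets $S,T$ and a continuous function $f$, put
\[
\Phi=\min_{v\in S}\max_{w\in T}\ \frac{\ip{w}{Gv}}{\sqrt m}+f(v),\qquad
\phi=\min_{v\in S}\max_{w\in T}\ \frac{\|v\|\ip gw+\|w\|\ip zv}{\sqrt m}+f(v).
\]
Then $\PP(\Phi<c)\le2\PP(\phi\le c)$ for all $c$. If $S$, $T$ and $f$ are convex, also $\PP(\Phi>c)\le2\PP(\phi\ge c)$.

\subsubsection{Intersections of slabs}

Let $u_1,\dots,u_d$ be unit vectors, and let
\[
P_\tau=\{w:|\ip{u_j}{w}|\le\tau\text{ for all }j\}.
\]
Classical volume bounds \cite{gluskin,bp} control the size of this set up to a constant factor. The prefactor of $\mu_c$ depends on its width to relative accuracy $1/\log\mu$, so we need a finer estimate.

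Let $c=c(g)$ solve \eqref{prog}, and let $N$ be the expected size of its support. Apply Lemma~\ref{soft} conditionally on the component of $g$ orthogonal to $u_j$. Since $\E Z(Z-t)_+=Q(t)$, we obtain
\begin{equation}\label{ident}
\E\ip{g}{Uc}=N=\sum_{j,\pm}\E Q(t_j^\pm),\qquad \E\|c\|_1=\sum_{j,\pm}\E\psi(t_j^\pm).
\end{equation}
For the Lasso, the first equality is the degrees-of-freedom formula of \cite{zht}.

\begin{lemma}\label{width}
For unit vectors $u_j\in\R^m$, let $H(g)=\max\{\ip gw: w\in P_\tau,\ \|w\|\le\sqrt m\}$. Then
\[
\frac{(\E H)^2}{m}\ \ge\ m-e\,d\,A(\tau)-2\sqrt m .
\]
\end{lemma}

\begin{proof}
By duality, $H(g)$ is the value of \eqref{prog} with $y=g$ and $L(r)=\sqrt m\|r\|$. Let $r=g-Uc$, and let $w$ attain $H$. We have
\[
H=\ip{Uc}{w}+\ip rw\le\tau\|c\|_1+\sqrt m\|r\|=H .
\]
Equality forces $r=\|r\|w/\sqrt m$, and so $\ip gr=\|r\|H/\sqrt m$. Also $\sqrt m\|r\|\le H\le\sqrt m\|g\|$. Put
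\[
\theta=\frac Nm,\qquad W=\frac{\E H}m,\qquad M=\frac{\tau\E\|c\|_1}{m},\qquad R=\frac{\E\|r\|}{\sqrt m},\qquad \epsilon=\frac1{\sqrt m}.
\]
Then $W=M+R\le1$, and $\theta\le1$ by Lemma~\ref{soft}. The function $H/m$ is $\epsilon$-Lipschitz, so its variance is at most $\epsilon^2$. By \eqref{ident} and Cauchy--Schwarz,
\begin{equation}\label{WR}
1-\theta=\frac{\E\ip gr}{m}=\E\Big[\frac Hm\cdot\frac{\|r\|}{\sqrt m}\Big]\le WR+\epsilon .
\end{equation}
If $N=0$, this already proves the lemma. Otherwise define $t$ by $2dQ(t)=N$. Since $N\le d$, we have $t\ge0$. By \eqref{convex}, \eqref{ident} and Jensen's inequality,
\[
\E\|c\|_1\ge2d\,\psi(t)=Nh(t).
\]
Thus $M\ge\theta a$, where $a=\min(1,\tau h(t))$. By \eqref{WR}, $R\ge1-\theta-\epsilon$, and hence $W\ge a-\epsilon$. Using \eqref{WR} again,
\[
W^2=WM+WR\ge(a-\epsilon)\theta a+1-\theta-\epsilon\ge1-\theta(1-a^2)-2\epsilon .
\]
Finally, $m\theta(1-a^2)=2dQ(t)\big(1-\tau^2h(t)^2\big)_+\le e\,d\,A(\tau)$ by the next lemma.
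\end{proof}

\begin{lemma}\label{mills}
For all $t,\tau\ge0$, we have $2Q(t)\big(1-\tau^2h(t)^2\big)\le eA(\tau)$.
\end{lemma}

\begin{proof}
Define $s$ by $Q(s)=Q(t)/e$. The derivative of $A$ with respect to $\tau^2$ is $-2\psi(\tau)/\tau$, which increases. The tangent at $\tau^2=s^2$ therefore gives
\[
A(\tau)\ge2Q(s)\big(1-\tau^2h(s)/s\big).
\]
It suffices to prove
\begin{equation}\label{goal}
h(t)^{-2}\le s/h(s).
\end{equation}

The following notation is local to this proof. As functions of $u\ge0$, let
\[
V=\Var(Z\mid Z>u)=1-uh-h^2,\qquad r=\frac V{1-V},\qquad \eta=\frac{h^2}V-1 .
\]
The hazard rate is $\varphi/Q=u+h$. Direct differentiation gives $dh/du=-V$ and $dV/du=-(u+h)\eta V$. The hazard rate has a positive second derivative \cite{sampford}, so $\eta>0$. Hence $r$ decreases from $r(0)=\pi/2-1<1$. Both $r$ and $\eta$ tend to $0$ at infinity, since $V\sim h^2\sim u^{-2}$.

Let a prime denote differentiation with respect to $-\log Q(u)$. In this variable the interval from $t$ to $s$ has length one. We have
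\[
h'=-rh,\qquad r'=-\eta r(1+r),\qquad \eta'=(1+\eta)(\eta-2r).
\]
Put $\kappa=(h^{-2})'=2r/h^2$ and $\zeta=\kappa'/\kappa=2r-\eta(1+r)$. Then $\zeta<2r$, and $\zeta\to0$ at infinity. Eliminating $\eta$ gives
\begin{equation}\label{ode}
(1/r)'=2-\zeta/r,\qquad (1+r)\zeta'=\zeta\big[1+5r-4r^2-(1-r)\zeta\big]-2r^2(1-3r).
\end{equation}
The bracket exceeds $1+3r-2r^2>0$. We draw two conclusions.

(i) \emph{$\zeta\ge0$ wherever $r\le1/3$, and once $\zeta$ is nonnegative it stays so.} If $\zeta<0$ at a point with $r\le1/3$, then \eqref{ode} makes $\zeta$ decrease from there on, contradicting $\zeta\to0$. Where $r>1/3$, we have $\zeta'>0$ at every zero of $\zeta$.

(ii) \emph{$\zeta<b:=2(1/r+3)^{-2}$ everywhere.} At a point with $\zeta\ge b$,
\[
(1+r)\zeta'\ge b\big[1+3r-2r^2-(1-3r)(1+3r)^2\big]=b(7r^2+27r^3)>0 .
\]
Since $b$ decreases, $\zeta$ would increase from there on, again contradicting $\zeta\to0$.

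Suppose that $u\in[t,s]$ and $\zeta(u)>0$. By (i) and \eqref{ode}, $(1/r)'\le2$ between $u$ and $s$. Therefore $1/r(u)+3\ge1/r(s)+1=1/V(s)$. With (ii), this shows that $\zeta\le2V(s)^2$ on all of $[t,s]$.

Next, $Q(s)\le1/(2e)$ implies $s>0.8$, and $V(0.8)<0.23$. So $r(s)<1/3$, and (i) gives $\eta(s)\le2V(s)$. Evaluating $\kappa,V,\eta,h$ at $s$, we conclude that
\[
h(s)^{-2}-h(t)^{-2}\ge\kappa\int_0^1e^{-2V^2x}\,dx\ge\kappa(1-V^2)
=\frac{2V(1+V)}{h^2}\ge\frac{V(2+\eta)}{h^2}=\frac{1-sh}{h^2}.
\]
This is \eqref{goal}.
\end{proof}

For Gaussian extra features a simpler estimate is enough.\footnote{The Gaussian distance to a convex set is studied under the name Gaussian codimension in the recent paper \cite{codim}. We claim no novelty for Lemma~\ref{codim}, and prove it for completeness. Breheny \cite{breheny} argued, for two features and by simulation, that uncorrelated noise features maximize the number of false Lasso selections.}

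\begin{lemma}\label{codim}
For unit vectors $u_j$ in any dimension, $\E\dist^2(g,P_\tau)\le dA(\tau)$.
\end{lemma}

\begin{proof}
Take $L(r)=\|r\|^2/2$ in \eqref{prog}. The residual $g-Uc$ is the projection of $g$ onto $P_\tau$, and $\ip{g-Uc}{Uc}=\tau\|c\|_1$. By \eqref{ident},
\[
f(\tau):=\E\dist^2(g,P_\tau)=N(\tau)-\tau\E\|c\|_1 .
\]
Also $\dist^2(g,P_\tau)=\max_c\{2\ip g{Uc}-\|Uc\|^2-2\tau\|c\|_1\}$. So $f$ is convex, and $f'=-2\E\|c\|_1$ almost everywhere. Hence $(f/\tau^2)'=-2N/\tau^3$, while $(A/\tau^2)'=-4Q/\tau^3$. Both ratios vanish at infinity, so it suffices to show $N\le2dQ(\tau)$.

Let $\Pi_j$ be the projection onto the intersection of all slabs except the $j$th. If $|\ip{u_j}{\Pi_jg}|<\tau$, then $\Pi_jg$ is the residual and $c_j=0$. The function $\ip{u_j}{\Pi_jg}$ is odd and $1$-Lipschitz, so it has median zero. Gaussian isoperimetry gives $\PP(c_j\ne0)\le2Q(\tau)$.
\end{proof}

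\subsubsection{Proof of Theorem~\ref{window}}

Let $\partial$ be the subdifferential of $\|\cdot\|_1$ at $\beta\in\R^n$, and let $D(v)=\max_{s\in\partial}\ip sv$. If recovery fails, there is $(v,c)\ne0$ with
\begin{equation}\label{bad}
Gv+Bc=0,\qquad D(v)+\|c\|_1\le0 .
\end{equation}
Necessarily $v\ne0$. A coordinatewise computation gives
\[
\E\dist^2(z,\tau\partial)=nF(\tau,k/n)=:\Delta_0 .
\]
For vectors of norm at most $\omega$, the set $P_\tau$ contains the set $P_{\tau/\omega}$ formed from the normalized nonzero vectors. Lemmas~\ref{width} and~\ref{codim} therefore apply to such vectors, with $A(\tau/\omega)$ in place of $A(\tau)$.

\medskip\noindent\textbf{Case (a).} Write $B=G'U$, where $G'$ is standard Gaussian and $U=\Sigma^{1/2}$. The columns of $U$ have norm at most $\omega$. By \eqref{bad}, failure implies that the kernel of $[G,G']$ contains a nonzero point of the polyhedral cone
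\[
\mathcal D=\{(v,Uc):D(v)+\|c\|_1\le0\}.
\]
The polar of $\mathcal D$ contains $\tau\partial\times P_\tau$. By Lemma~\ref{codim}, the mean squared Gaussian distance to this set is at most $\Delta$. The escape theorem bounds the failure probability by $\exp(-(m-1-\Delta)^2/(8m))$, which is smaller than required.

\medskip\noindent\textbf{Case (b).} Condition on $B$ and put $U=B/\sqrt m$. Apply the min-max theorem with $S$ the unit sphere, $T=P_\tau\cap\{\|w\|\le\sqrt m\}$ and $f=\tau D$. If \eqref{bad} holds with $\|v\|=1$, then for every $w\in T$,
\[
\ip w{Gv}/\sqrt m=-\ip w{Uc}\le\tau\|c\|_1\le-\tau D(v).
\]
So failure implies $\Phi\le0$. This has probability at most $2\PP(\phi\le0)$, by letting the threshold in the min-max theorem decrease to zero.

In $\phi$, choose the $w$ that attains $H(g)$, and put $\lambda=\|w\|/\sqrt m\in[0,1]$. For a unit vector $v$,
\[
\lambda\ip zv+\tau D(v)\ge-\dist(-\lambda z,\tau\partial).
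\]
This distance is convex in $\lambda$, and at $\lambda=0$ it equals $\tau\sqrt k\le\sqrt{\Delta_0}$. Hence
\[
\phi\ge\frac{H(g)}{\sqrt m}-\max\big\{\sqrt{\Delta_0},\ \dist(-z,\tau\partial)\big\}.
\]
Both $\E H/\sqrt m$ and $\sqrt{\Delta_0}$ are at most $\sqrt m$, so Lemma~\ref{width} gives
\[
\Gamma:=\frac{\E H}{\sqrt m}-\sqrt{\Delta_0}\ \ge\ \frac{m-\Delta-2\sqrt m}{2\sqrt m}.
\]
The functions $H/\sqrt m$ and $\dist(-z,\tau\partial)$ are $1$-Lipschitz, and the second has mean at most $\sqrt{\Delta_0}$. If $\phi\le0$, then the first is at least $\Gamma/2$ below its mean, or the second is at least $\Gamma/2$ above its mean. Thus $\PP(\phi\le0)\le2e^{-\Gamma^2/8}$, which proves the theorem.\qed

\subsubsection{Proofs of Theorems~\ref{orth} and~\ref{dep}}

\begin{proof}[Proof of Theorem~\ref{orth}]
By rotation invariance of $G$ we may take $O=I$. Apply the min-max theorem with $S$ the unit ball, $T=[-1/\omega,1/\omega]^m$ and $f(v)=\ip{\sgn\beta}{v}$. Then
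\[
\Phi=\min_{\|v\|\le1}\ \ip{\sgn\beta}{v}+\|B^{-1}Gv\|_1 .
\]
All $n$ generative parameters are nonzero. So if $\Phi<0$, a small step in a direction $(v,-B^{-1}Gv)$ preserves interpolation and lowers the $l_1$ norm.

Put $a=2\psi(t)/\omega$, $b=(\E\min(Z^2,t^2))^{1/2}$ and $\gamma=(\alpha(a^2+b^2))^{-1/2}$. By \eqref{fail}, $\gamma>1$. Split each coordinate of $g$ into its value clipped to $[-t,t]$ and the remainder. The law of large numbers gives, uniformly over $w\in T$,
\[
\ip gw\le am+b\sqrt m\,\|w\|+o_{\PP}(m).
\]
In $\phi$, take $v$ to be the unit vector in the direction $-(a\sgn\beta+bz)$. Then $\ip{\sgn\beta}{v}/\sqrt m\to-\gamma a$ and $\ip zv/\sqrt m\to-\gamma b$ in probability. Therefore
\[
\phi\le\max_{w\in T}\,(1-\gamma)\big(a\sqrt m+b\|w\|\big)+o_{\PP}(\sqrt m)=(1-\gamma)a\sqrt m+o_{\PP}(\sqrt m).
\]
It follows that $\PP(\Phi>-1)\le2\PP(\phi\ge-1)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dep}]
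Multiply $\beta$ and $\hat\beta$ by $\sqrt n$. Let $\mathcal J$ be the set of $j\le d$ with $\beta_{2j-1}>1$ and $\beta_{2j}>1$. Then $|\mathcal J|/m\to\gamma:=\delta\rho^2Q(1)^2>0$ in probability.

We construct another interpolator. For each $j\in\mathcal J$, give $B_j$ the coefficient $1$, and lower $\beta_{2j-1}$ and $\beta_{2j}$ by $\sqrt{(1-\epsilon^2)/2}$. Then add $-\epsilon G^\top(GG^\top)^{-1}\sum_{j\in\mathcal J}z_j$ to the generative coefficients.

We have $\|\sum_{j\in\mathcal J}z_j\|/m\to\sqrt\gamma$ and $s_{\min}(G)/\sqrt n\to1-\sqrt\alpha$. The construction therefore lowers the $l_1$ norm by at least
\[
m\Big(\gamma\big(\sqrt{2-2\epsilon^2}-1\big)-\frac{\epsilon\sqrt\gamma}{1-\sqrt\alpha}-o_{\PP}(1)\Big).
\]
For small $\epsilon$ this exceeds $c'm$, for some $c'>0$, with probability tending to one. On that event $\|\hat\beta-\beta\|_1\ge c'm$. In the original scale, Cauchy--Schwarz gives $\|\hat\beta-\beta\|^2\ge c'^2m^2/(np)$, which is bounded away from zero. The feature covariance consists of an identity block and copies of one nonsingular $3\times3$ block. Its least eigenvalue is a positive constant, and the bound on $GE_1$ follows.
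\end{proof}

\begin{thebibliography}{99}\small
\bibitem{almt} D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 2014.
\bibitem{bp} K. Ball and A. Pajor. Convex bodies with few faces. \emph{Proc. Amer. Math. Soc.}, 1990.
\bibitem{breheny} P. Breheny. Marginal false discovery rates for penalized regression models. arXiv:1607.05636.
\bibitem{cmw} M. Celentano, A. Montanari and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.}, 2023.
\bibitem{crpw} V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 2012.
\bibitem{cl} N. Chatterji and P. Long. Foolish crowds support benign overfitting. \emph{J. Mach. Learn. Res.}, 2022.
\bibitem{codim} Convex-order minorants and Gaussian correlation inequalities. arXiv:2612.29273, 2026.
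\bibitem{cfr} H. S. M. Coxeter, L. Few and C. A. Rogers. Covering space with equal spheres. \emph{Mathematika}, 1959.
\bibitem{dt} D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.}, 2009.
\bibitem{fuchs} J.-J. Fuchs. On sparse representations in arbitrary redundant bases. \emph{IEEE Trans. Inform. Theory}, 2004.
\bibitem{gluskin} E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Mat. Sb.}, 1988.
\bibitem{gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem{huang} H. Huang. LASSO risk and phase transition under dependence. \emph{Electron. J. Stat.}, 2022.
\bibitem{jll} P. Ju, X. Lin and J. Liu. Overfitting can be harmless for basis pursuit, but only to a degree. \emph{NeurIPS}, 2020.
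\bibitem{kp} G. Kur and R. Pathak. Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694, 2026.
\bibitem{lw} Y. Li and Y. Wei. Minimum $\ell_1$-norm interpolators: precise asymptotics and multiple descent. arXiv:2110.09502, 2021.
\bibitem{mitra} P. P. Mitra. Understanding overfitting peaks in generalization error: analytical risk curves for $l_2$ and $l_1$ penalized interpolation. arXiv:1906.03667, 2019.
\bibitem{mvss} V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai. Harmless interpolation of noisy data in regression. arXiv:1903.09139, 2019.
\bibitem{sampford} M. R. Sampford. Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.}, 1953.
\bibitem{toh} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{wain} M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, 2009.
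\bibitem{wdy} G. Wang, K. Donhauser and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. \emph{AISTATS}, 2022. arXiv:2111.05987.
\bibitem{zht} H. Zou, T. Hastie and R. Tibshirani. On the ``degrees of freedom'' of the lasso. \emph{Ann. Statist.}, 2007.
\end{thebibliography}

\end{document}
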